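# A Note on Universal Support Recovery at High SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—The best estimate of the support of a sparse vector depends on how many errors are tolerated. Reeves and Gastpar proposed that this dependence disappears at high SNR, with the nearest subspace estimate optimal for every tolerance. This note gives a counterexample to that theorem and replaces it with a sharp one. Consider sparsity k, length n ≥ 2k, and almost any matrix with m > k rows. If m > 3k/2, one explicit estimator attains the optimal error probability within a factor 1 + o(1) for all tolerances at once. If m ≤ 3k/2, every estimator loses an unbounded factor. For any matrix in which every k columns are independent, the optimal error probability and the least possible loss are both determined asymptotically, including their leading constants. For generic matrices with enough columns, the exponents are given in closed form, and the exponents achievable without knowing the SNR are characterized.**

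## I. Introduction

In support recovery, a vector in $\mathbb R^n$ with $k$ non-zero entries is multiplied by a known $m\times n$ matrix $A$ and observed in noise, and the goal is to locate those entries. If there is no noise and the entries have a density, then $k+1$ generic samples identify the support almost surely.

With noise, errors are unavoidable, and the optimal estimator depends on the fraction $\alpha$ of errors that is tolerated. It is natural to ask for a *universal* estimator, one that is nearly optimal for every $\alpha$. Reeves and Gastpar [1] studied this question under a Gaussian prior. Their Theorem 1 states that, at high SNR, the optimal estimate coincides with the nearest subspace estimate for every $\alpha$. They also showed by an example that the rate of decay of the error probability can depend on whether the estimator is tuned to $\alpha$.

In this note we show that the stated coincidence can fail when $\alpha>0$. We then settle the high SNR question by comparing error probabilities directly. The answer is governed by the intersections of the subspaces spanned by $k$ columns of $A$. For generic matrices it has a threshold at $m=3k/2$.

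## II. Results

Throughout, $n\ge 2k$, $\delta=m-k\ge1$, and every $k$ columns of $A$ are linearly independent. The letters $s,t$ denote *supports*, meaning $k$-subsets of $\{1,\dots,n\}$. There are $N=\binom nk$ of them. We observe
$$Y=A_SX+\sigma W,\qquad \sigma=P^{-1/2},$$
where $S,X,W$ are independent, $S$ is uniform, and $W\sim\mathcal N(0,I_m)$. The density of $X\in\mathbb R^k$ is continuous, positive, and $O((1+\|x\|)^{-k-1})$. The model of [1] is the case $X\sim\mathcal N(0,I_k)$, with $Y$ multiplied by $\sqrt{P/(1+P)}$. All limits are taken as $P\to\infty$ with $A$ fixed.

For $1\le\ell\le k$ and a possibly randomized estimator $\hat s$, which outputs a support, let
$$R_\ell(\hat s)=\Pr\{|\hat s(Y)\cap S|<\ell\},\qquad R_\ell^*=\min_{\hat s}R_\ell(\hat s).$$
The error fraction $\alpha\in[0,1)$ corresponds to the *level* $\ell=k-\lfloor\alpha k\rfloor$. If $f_s$ is the density of $Y$ given $S=s$, the minimum is attained by
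$$\hat s_{\rm OPT}(y;\ell,P)=\arg\min_t\sum_{s:\,|s\cap t|<\ell}f_s(y).$$

Let $V_J$ be the span of the columns indexed by a set $J$, and let $\Pi_s$ be the orthogonal projection onto $V_s^\perp$. The *nearest subspace* estimate is $\hat s_{\rm NS}(y)=\arg\min_s\|\Pi_sy\|$.

A *flat* is an intersection of one or more of the spaces $V_s$. For a flat $U$, define
$$F_U=\{s:U\subseteq V_s\},\qquad c(U)=k-\dim U,\qquad \omega(U,t)=\min_{s\in F_U}|s\cap t|.$$
Call $U$ *$\ell$-ambiguous* if $\omega(U,t)<\ell$ for every $t$. Since $n\ge2k$, the intersection of all the $V_s$ is $\ell$-ambiguous. Let
$$\gamma_\ell=\min\{c(U):U\text{ is }\ell\text{-ambiguous}\},$$
and call the minimizing flats *$\ell$-critical*. Note that $k\ge\gamma_1\ge\dots\ge\gamma_k\ge0$.

Let $h_s$ be the density of $A_sX$ on $V_s$, and put $\phi(v)=(2\pi)^{-\delta/2}e^{-\|v\|^2/2}$. An integral over the subspace $\{0\}$ means evaluation at $0$.

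**Theorem 1** (Optimal error). *For every $\ell$, we have $R_\ell^*\sim C_\ell P^{-\gamma_\ell/2}$, where*
$$C_\ell=\frac1N\sum_{U\ \ell\text{-critical}}\ \int_U\int_{U^\perp}\min_t\sum_{s\in F_U:\,|s\cap t|<\ell}h_s(u)\,\phi(\Pi_sv)\,dv\,du\ \in(0,\infty).\tag{1}$$

For a non-empty set of levels $\mathcal L\subseteq\{1,\dots,k\}$, define the *price of universality*
$$\Lambda(P)=\inf_{\hat s}\max_{\ell\in\mathcal L}\frac{R_\ell(\hat s)}{R_\ell^*},$$
where $\hat s$ may depend on $P$. For $\ell\in\mathcal L$, let $\ell^-$ be the largest $j\in\mathcal L$ with $\gamma_j>\gamma_\ell$, or $0$ if there is none. Thus $\ell^-<\ell$.

A pair of flats $U\subseteq U'$ is a *conflict* if, for some $\ell\in\mathcal L$ with $\gamma_\ell=c(U)$, no support $t$ satisfies both
$$\omega(U',t)\ge\ell\quad\text{and}\quad\omega(U,t)\ge\ell^-.$$
For example, $(U,U)$ is a conflict when $U$ is $\ell$-critical and $\ell\in\mathcal L$. Let $\kappa$ be the maximum of $\dim U'-\dim U$ over all conflicts.

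**Theorem 2** (Price of universality). *For every $\mathcal L$,*
$$\Lambda(P)\sim\Lambda_0(\log P)^{\kappa/2},$$
*where $\Lambda_0\in(0,\infty)$ is given by (13) below.*

To evaluate the exponents, call $A$ *generic* if all index sets $J_1,\dots,J_p$ of size at most $k$ satisfy
$$\dim\bigcap_{j=1}^pV_{J_j}=\max_{\mathcal B}\Big\{m-\sum_{B\in\mathcal B}\Big(m-\Big|\bigcap_{j\in B}J_j\Big|\Big)\Big\},\tag{2}$$
where $\mathcal B$ ranges over the partitions of $\{1,\dots,p\}$. By a theorem of Brakensiek, Gopi and Makam [2, Theorem 1.15], Lebesgue-almost every $A$ is generic. In particular, a matrix with i.i.d. Gaussian entries is generic almost surely.

**Theorem 3** (Generic exponents). *Let*
$$\bar\gamma_\ell=\min\big\{k-\ell+1,\ \delta\lfloor k/\ell\rfloor\big\}.$$

*(a) If $A$ is generic, then $\bar\gamma_\ell\le\gamma_\ell\le k-\ell+1$.*

*(b) Suppose that $n\ge k\lceil k/\delta\rceil$. Then every $A$ has $\gamma_\ell\le\bar\gamma_\ell$. If $A$ is generic, then $\gamma_\ell=\bar\gamma_\ell$ and*
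$$\kappa=\delta\max_{\ell\in\mathcal L:\ \gamma_\ell=\delta\lfloor k/\ell\rfloor}\left\lfloor\frac{\ell-1-(k\bmod\ell)}{\ell-\ell^-}\right\rfloor,\tag{3}$$
*where an empty maximum is $0$.*

One attraction of $\hat s_{\rm NS}$ is that it uses neither $P$ nor the distribution of $X$. The following estimators share this property. For real numbers $e_1\ge\dots\ge e_k\ge0$, let
$$\hat s_e(y)=\arg\max_t\ \min_{s\ne t}\ \|\Pi_sy\|^{\,\delta+e_{|s\cap t|+1}}.$$
Here and elsewhere, ties are broken by a fixed ordering of the supports.

**Theorem 4** (Exponents without knowledge of the SNR). *Let $A$ be generic. Suppose that $e_\ell\le k-\ell+1$ for every $\ell$, and that for every list of levels $\ell_1,\dots,\ell_p$, with repetitions allowed,*
$$\sum_{i=1}^p\ell_i>k\quad\Longrightarrow\quad\sum_{i=1}^p\frac{\delta}{\delta+e_{\ell_i}}\ge1.\tag{4}$$
*Then $R_\ell(\hat s_e)=O(P^{-e_\ell/2})$ for every $\ell$. Conversely, if $n\ge k\lceil k/\delta\rceil$ and some estimator that does not depend on $P$ has these rates, then both conditions hold.*

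The main theorem concerns the two estimators
$$\hat s_{\rm UNI}(y;P)=\arg\min_t\sum_sP^{|s\setminus t|/2}f_s(y),\qquad
\hat s_{\rm FREE}(y)=\arg\max_t\min_{s\ne t}\|\Pi_sy\|^{\,m-|s\cap t|}.$$

**Theorem 5** (Threshold for universality). *Let $A$ be generic, with any $n\ge2k$, and let $\mathcal L=\{1,\dots,k\}$.*

*(a) If $m>3k/2$, then for every $\ell$ we have $\gamma_\ell=k-\ell+1$ and*
$$\frac{R_\ell(\hat s_{\rm UNI})}{R_\ell^*}\to1,\qquad\frac{R_\ell(\hat s_{\rm FREE})}{R_\ell^*}=O(1).$$

*(b) If $m\le3k/2$, then $\kappa\ge m-k$. Hence every estimator, even one that knows $P$, satisfies*
$$\max_\ell\frac{R_\ell(\hat s)}{R_\ell^*}=\Omega\big((\log P)^{(m-k)/2}\big).$$

The nearest subspace estimate needs more samples.

**Proposition 1.** *(a) If $A$ is generic, then $R_\ell(\hat s_{\rm NS})=\Theta(P^{-\min\{k-\ell+1,\,\delta\}/2})$.*

*(b) Let $n=4$, $k=2$, $m=3$, and take the matrix of [1, Proposition 2],*
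$$A=\frac12\begin{bmatrix}-1&1&1&-1\\1&-1&1&-1\\1&1&-1&-1\end{bmatrix}.$$
*There is a neighborhood of $(1,1,5)^T$ on which $\hat s_{\rm NS}(y)$ is unique and differs from $\hat s_{\rm OPT}(y;1,P)$ for all large $P$. The probability of this neighborhood is bounded away from zero.*

Part (b) contradicts [1, Theorem 1] for $\alpha\in(1/2,1)$, as well as the convergence in probability deduced from it. Since $\gamma_1=k$ for generic $A$, part (a) shows that $\hat s_{\rm NS}$ has the optimal order at all levels if and only if $m\ge2k$. For $m<2k$ it loses a factor of order $P^{(2k-m)/2}$ at level $1$.

## III. Discussion

We begin with exact recovery, $\ell=k$. Much of the literature gives conditions on $(n,k,m)$ as the dimensions grow, for example [3], [4]. The closest work in fixed dimension concerns the classification of subspaces [5]–[7]. There, Bhattacharyya bounds give high SNR exponents in terms of the intersections of *pairs* of subspaces. The exponent in Proposition 1(a) is of this known type. For exact recovery, Theorem 1 supplies the leading constant of the error probability itself, rather than that of a bound.

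For approximate recovery, the high-dimensional tradeoff between sampling rate and distortion is studied in [8]–[10]. Those results do not determine the decay in $P$ for a fixed matrix. In that setting, [1, Proposition 2] gives $R_1^*=O(1/P)$ for the matrix above, while the estimator tuned to exact recovery has level-$1$ error $\Omega(1/\sqrt P)$.

Theorem 3 identifies the general law behind this example. One estimate can take $\ell$ indices from each of $\lfloor k/\ell\rfloor$ candidate supports, so pairs of subspaces no longer determine the exponent. With only $m=k+1$ generic samples and $n\ge k^2$, the optimal error has order $P^{-\lfloor k/\ell\rfloor/2}$, whereas $\hat s_{\rm NS}$ remains at $P^{-1/2}$. Families of more than two hypotheses also govern large-sample exponents in hypothesis exclusion [11] and in general Bayesian decision problems [12]. The dimension formula (2), which lets us handle such families here, comes from the theory of higher order MDS codes [2].

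The logarithm in Theorem 2 has a simple interpretation. Suppose that $y$ is within $\sigma$ of $V_{s_1}$ and at distance $\lambda\sigma$ from $V_{s_2}$, where $s_1$ and $s_2$ are disjoint. For large $\lambda$, exact recovery calls for the answer $s_1$. But a lower level may have a polynomially smaller optimal error, and it then calls for a compromise between $s_1$ and $s_2$ until $\lambda$ reaches order $\sqrt{\log P}$. This resembles the cost of adapting to unknown smoothness found by Lepski [13] and by Brown and Low [14]. Han [15] proved lower bounds for adaptation to a family of losses in a different problem.

The matrix in Proposition 1(b) lies exactly at the threshold. It is generic, because any two $3\times4$ matrices with non-zero maximal minors differ by an invertible row transformation and a scaling of the columns. Hence $R_1^*=\Theta(1/P)$, $R_2^*=\Theta(1/\sqrt P)$, and the price of serving both levels is $\Theta(\sqrt{\log P})$. Without knowledge of $P$, the achievable exponents $e_1\ge e_2\ge0$ are exactly those with $e_1\le2$ and $e_1e_2\le1$.

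All of our limits hold the dimensions fixed, and our estimators use exhaustive search. For $2k\le n<k\lceil k/\delta\rceil$, Theorems 1, 2 and 5 still apply, but we do not obtain closed forms for all the exponents. We do not address the low SNR theorem of [1].

## IV. Proofs

We write $\lesssim$ for an inequality up to a constant that does not depend on $y$ or on the small parameters $\sigma,\epsilon$. Let $L=\log P$ and $H(y)=(1+\|y\|)^{-k-1}$. The function $H$ is integrable on every flat, and it does not decrease when $y$ is replaced by an orthogonal projection of $y$. Every flat has $\dim U^\perp=\delta+c(U)$.

Splitting the noise along $V_s$ and $V_s^\perp$ gives
$$f_s(y)=\sigma^{-\delta}\phi(\Pi_sy/\sigma)\,h_{s,\sigma}(y-\Pi_sy),\tag{5}$$
where $h_{s,\sigma}$ is the convolution of $h_s$ with the Gaussian of covariance $\sigma^2I$ on $V_s$. Since $h_s$ is bounded and uniformly continuous, $h_{s,\sigma}\to h_s$ uniformly. The inequality $H(x-z)\le H(x)(1+\|z\|)^{k+1}$ shows first that $h_{s,\sigma}\lesssim H$ for $\sigma\le1$, and then that
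$$f_s(y)\lesssim\sigma^{-\delta}H(y)\,e^{-\|\Pi_sy\|^2/(4\sigma^2)}.\tag{6}$$
Finally, by equivalence of norms there is an $\eta>0$ such that every non-empty family $E$ of supports satisfies
$$\max_{s\in E}\|\Pi_sy\|\ge\eta\,\operatorname{dist}\Big(y,\bigcap_{s\in E}V_s\Big)\quad\text{for all }y.\tag{7}$$

### A. Proof of Theorem 1

We prove a weighted version, which also serves for Theorems 2 and 5. For weights $w=(w_\ell)_{\ell\in\mathcal L}\ge0$, let
$$\Psi(w)=\min_{\hat s}\sum_{\ell\in\mathcal L}w_\ell\,\sigma^{-\gamma_\ell}R_\ell(\hat s)=\int M(y)\,dy,$$
where
$$M(y)=\frac1N\min_t\sum_s\ \sum_{\ell\in\mathcal L:\,\ell>|s\cap t|}w_\ell\,\sigma^{-\gamma_\ell}f_s(y).\tag{8}$$
Let $g(s,t)=\max\{\gamma_\ell:\ell\in\mathcal L,\ \ell>|s\cap t|\}$, with value $-\infty$ if the set is empty. For a flat $U$, define
$$T_U(z)=\{t:\ g(s,t)\le c(U)+\|\Pi_sz\|^2\text{ for all }s\in F_U\},\qquad T_U=T_U(0).$$

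We have $T_U=\{t:\omega(U,t)\ge j\}$, where $j$ is the largest level in $\mathcal L$ with $\gamma_j>c(U)$, or $0$ if there is none. By the definition of $\gamma_j$, this set is non-empty. Moreover, for flats $U\subseteq U'$,
$$(U,U')\text{ is a conflict}\iff\text{each }t\in T_U\text{ has some }s\in F_{U'}\text{ with }g(s,t)=c(U).\tag{9}$$
Indeed, both sides fail if no $\ell\in\mathcal L$ has $\gamma_\ell=c(U)$. Otherwise it suffices to test the definition of a conflict at the largest such $\ell$, and $j=\ell^-$. For $t\in T_U$ and $s\in F_{U'}\subseteq F_U$, we then have $g(s,t)=c(U)$ exactly when $|s\cap t|<\ell$.

For a conflict $(U,U')$ and a triple $(u,z,v)\in U\times(U'\cap U^\perp)\times U'^\perp$, put
$$\Phi_{U,U'}(u,z,v)=\frac1N\min_{t\in T_U(z)}\ \sum_{\ell\in\mathcal L:\,\gamma_\ell=c(U)}w_\ell\sum_{s\in F_{U'}:\,|s\cap t|<\ell}h_s(u)\,\phi(\Pi_sv).$$
Call a conflict *maximal* if $\dim U'-\dim U=\kappa$, and define
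$$G(w)=\sum_{(U,U')\text{ maximal}}\iiint\Phi_{U,U'}\,du\,dz\,dv.\tag{10}$$

**Lemma 1.** *For fixed positive weights, $0<G(w)<\infty$ and $\Psi(w)\sim G(w)L^{\kappa/2}$.*

*Proof:* We first dominate $M$, then compute its local limits, and then integrate.

*Step 1: Domination.* Let $\tau=\sigma\sqrt{(2k+2)L}$ and $E(y)=\{s:\|\Pi_sy\|\le\tau\}$. Whatever $t$ is chosen, the terms of (8) with $s\notin E(y)$ are bounded by a function whose integral is
$$\lesssim\sigma^{-k}\Pr\{\chi^2_\delta>(2k+2)L\}\lesssim\sigma.$$

Suppose that $E(y)$ is non-empty. Set $U=\bigcap_{s\in E(y)}V_s$ and $c=c(U)$. Then $E(y)\subseteq F_U$, and $\operatorname{dist}(y,U)\le\tau/\eta$ by (7). For any $t\in T_U$, (6) bounds the terms with $s\in F_U$ and $g(s,t)\le c-1$ by a constant times
$$\sigma^{1-c-\delta}H(y)\,\mathbf 1\{\operatorname{dist}(y,U)\le\tau/\eta\}.$$
This function has integral $O(\sigma L^{m/2})$.

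Only the terms with $s\in F_U$ and $g(s,t)=c$ remain. If some $t\in T_U$ has no such term, we use that $t$. Otherwise, for each $t\in T_U$, let $s_t$ minimize $\|\Pi_sy\|$ among these $s$, and put $U'=\bigcap_{t\in T_U}V_{s_t}$. Then $(U,U')$ is a conflict by (9). By (7), some $t\in T_U$ has $\|\Pi_{s_t}y\|\ge\eta\operatorname{dist}(y,U')$, and we use that $t$. Applying (6), we obtain for all $y$
$$M(y)\lesssim M_0(y)+\sum_{\text{conflicts}}B_{U,U'}(y),\qquad\int M_0=o(1),\tag{11}$$
where $M_0\ge0$ and
$$B_{U,U'}(y)=\sigma^{-c(U)-\delta}H(y)\,\mathbf 1\{\operatorname{dist}(y,U)\le\tau/\eta\}\,e^{-\eta^2\operatorname{dist}(y,U')^2/(4\sigma^2)}.$$

For a conflict with $d=\dim U'-\dim U$, use the coordinates
$$y=u+\sigma\sqrt L\,z+\sigma v,\qquad dy=\sigma^{c(U)+\delta}L^{d/2}\,du\,dz\,dv.\tag{12}$$
Then $B_{U,U'}\,dy\le L^{d/2}D\,du\,dz\,dv$, where
$$D(u,z,v)=H(u)\,\mathbf 1\{\|z\|\le\sqrt{2k+2}/\eta\}\,e^{-\eta^2\|v\|^2/4}$$
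is integrable and does not depend on $\sigma$. In particular, $\Psi(w)=O(L^{\kappa/2})$.

*Step 2: Local limits.* Fix a maximal conflict and write $c=c(U)$. Call $(u,z,v)$ *regular* if $u\notin V_s$ for all $s\notin F_U$, and $\|\Pi_sz\|^2\notin\mathbb Z$ for all $s\in F_U\setminus F_{U'}$. The regular triples form an open set of full measure. This is because $\Pi_s$ is non-zero on $U$ in the first case and non-zero on $U'\cap U^\perp$ in the second.

Let $(u,z,v)$ range over a compact set of regular triples, with $y$ as in (12). For $s\notin F_U$, (6) shows that $f_s(y)$ decays faster than any power of $\sigma$. For $s\in F_U$, (5) gives, uniformly,
$$\sigma^{c+\delta-\gamma_\ell}f_s(y)=(1+o(1))\,h_s(u)\,e^{L(\gamma_\ell-c)/2}\,\phi\big(\sqrt L\,\Pi_sz+\Pi_sv\big).$$
This tends to $\infty$ if $\gamma_\ell>c+\|\Pi_sz\|^2$, and to $0$ if $\gamma_\ell<c+\|\Pi_sz\|^2$. By regularity, equality occurs exactly when $s\in F_{U'}$ and $\gamma_\ell=c$, and the limit is then $h_s(u)\phi(\Pi_sv)$. Since $T_U(z)\supseteq T_U$ is non-empty, it follows that
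$$\sigma^{c+\delta}M(y)\to\Phi_{U,U'}(u,z,v)$$
uniformly on the compact set.

*Step 3: Integration.* For each maximal conflict, choose a compact set $K_{U,U'}$ of regular triples. On its image under (12), $\|\Pi_sy\|$ is $O(\sigma)$ for $s\in F_{U'}$, is $\Theta(\sigma\sqrt L)$ for $s\in F_U\setminus F_{U'}$, and is $\Theta(1)$ for all other $s$. Since $F_U$ and $F_{U'}$ determine the conflict, these images are disjoint for small $\sigma$.

By Step 2, the integral of $L^{-\kappa/2}M$ over their union tends to $\sum\int_{K_{U,U'}}\Phi_{U,U'}$. By (11), its integral over the rest of $\mathbb R^m$ is
$$\lesssim o(1)+\sum_{\text{maximal}}\int_{K_{U,U'}^c}D,$$
with an implied constant that does not depend on the compact sets. Letting these sets exhaust the regular triples gives $L^{-\kappa/2}\Psi(w)\to G(w)$, and Step 1 shows that the limit is finite.

For $\|z\|<1$ we have $T_U(z)=T_U$, because the finite values of $g$ are integers. By (9), $\Phi_{U,U'}>0$ there. Hence $G(w)>0$. ∎

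To prove Theorem 1, take $\mathcal L=\{\ell\}$ and $w_\ell=1$, so that $\ell^-=0$. A conflict is now a pair $U\subseteq U'$ in which $c(U)=\gamma_\ell$ and $U'$ is $\ell$-ambiguous. The minimality of $\gamma_\ell$ forces $U'=U$. Thus $\kappa=0$, the set $T_U$ contains every support, and (10) reduces to (1). ∎

### B. Proof of Theorem 2

The vectors $(R_\ell(\hat s))_{\ell\in\mathcal L}$ of randomized estimators form a bounded convex set. By the minimax theorem,
$$\Lambda(P)=\max_\pi\ \min_{\hat s}\sum_{\ell\in\mathcal L}\pi_\ell\frac{R_\ell(\hat s)}{R_\ell^*},$$
where $\pi$ ranges over probability vectors. The function $\Psi$ is homogeneous of degree one and non-decreasing in each weight. Theorem 1 therefore gives
$$\Lambda(P)=(1+o(1))\max\Big\{\Psi(w):w\ge0,\ \sum_\ell w_\ell C_\ell=1\Big\}.$$
Define
$$\Lambda_0=\sup\Big\{G(w):\text{all }w_\ell>0,\ \sum_\ell w_\ell C_\ell=1\Big\}.\tag{13}$$
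This number is positive. It is finite because $G$ is non-decreasing and $w_\ell\le1/C_\ell$. Lemma 1 gives $\liminf L^{-\kappa/2}\Lambda(P)\ge\Lambda_0$.

For the reverse inequality, fix $\epsilon>0$ and round each weight up to a positive multiple of $\epsilon$. This produces finitely many vectors $w'$, each satisfying $\sum w'_\ell C_\ell\le1+\epsilon\sum C_\ell$. Applying Lemma 1 to each of them gives
$$\limsup L^{-\kappa/2}\Lambda(P)\le\Big(1+\epsilon\sum_\ell C_\ell\Big)\Lambda_0.$$
Now let $\epsilon\to0$. ∎

### C. Proof of Theorem 3

We need two lemmas on generic matrices. A *core* of a flat $U$ is an inclusion-minimal set $J$ with $|J|\le k$ and $U\subseteq V_J$. The family $F_U$ consists of the supports that contain a core, and $U$ is the intersection of the spans of its cores.

**Lemma 2.** *Let $A$ be generic, and let $J_1,\dots,J_p$ be the cores of a flat $U$. Then $U^\perp$ is the direct sum of the spaces $V_{J_j}^\perp$. Equivalently,*
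$$c(U)=(p-1)\delta+\sum_{j=1}^p(k-|J_j|).$$

*Proof:* Take a maximizing partition $\mathcal B$ in (2), and put $I_B=\bigcap_{j\in B}J_j$. The space $\bigcap_BV_{I_B}$ is contained in $U$. Its dimension is at least $m-\sum_B(m-|I_B|)=\dim U$, so it equals $U$. By minimality of the cores, $I_B=J_j$ for every $j\in B$. Every block is therefore a singleton, and $m-\dim U=\sum_j(m-|J_j|)$. ∎

**Lemma 3.** *Let $A$ be generic. Let $U_1\subseteq\dots\subseteq U_r$ be flats, and let $0\le\ell_1\le\dots\le\ell_r$ be integers with $\ell_i\le\dim U_i$. Suppose that no support $t$ has $\omega(U_i,t)\ge\ell_i$ for all $i$. Then there are integers $b_i\ge0$ such that*
$$\sum_ib_i\ell_i>k\qquad\text{and}\qquad\delta\sum_{j\ge i}b_j\le m-\dim U_i\quad\text{for all }i.$$

*Proof:* Each core of $U_{i+1}$ contains a core of $U_i$. Choose one such core as its parent. This gives a forest whose $i$-th layer consists of the cores of $U_i$. Let $b_i$ be the number of leaves, meaning childless nodes, in layer $i$.

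We claim that if the subtree rooted at $J$ has $a$ leaves, then $\dim V_J^\perp\ge a\delta$. For a leaf this follows from $|J|\le k$. Otherwise, $V_J^\perp$ contains the spaces $V_{J'}^\perp$ of the children $J'$ of $J$. These are independent by Lemma 2, so the claim follows by induction. Summing over layer $i$ and using Lemma 2 again gives the second inequality.

Now consider a leaf $J_i$ in layer $i$, with path $J_1\subseteq\dots\subseteq J_i$ from its root. Since $|J_j|\ge\dim U_j\ge\ell_j$, we can successively choose nested sets $I_1\subseteq\dots\subseteq I_i$ with $I_j\subseteq J_j$ and $|I_j|=\ell_j$. The union of the final sets $I_i$ over all leaves has at most $\sum b_i\ell_i$ elements. For every $j$, it meets each core of $U_j$ in at least $\ell_j$ elements. If $\sum b_i\ell_i\le k$, extending this union to a support contradicts the hypothesis. ∎

We also note a consequence of (2). For generic $A$ and pairwise disjoint supports $s_1,\dots,s_p$,
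$$\dim(V_{s_1}\cap\dots\cap V_{s_p})=\max\{0,\ m-p\delta\}.\tag{14}$$

*Part (a).* Let $U$ be $\ell$-ambiguous. If $\dim U<\ell$, then $c(U)\ge k-\ell+1$. Otherwise, Lemma 3 with $r=1$ gives an integer $b>k/\ell$ with $c(U)\ge(b-1)\delta$. In either case $c(U)\ge\bar\gamma_\ell$.

Next, fix $J$ with $|J|=\ell-1$ and let $U=\bigcap_{s\supseteq J}V_s$. Since $U\supseteq V_J$, we have $c(U)\le k-\ell+1$. Since $n\ge2k$, for every $t$ there is a support $s\supseteq J$ with $s\setminus J$ disjoint from $t$. So $U$ is $\ell$-ambiguous, and $\gamma_\ell\le k-\ell+1$. This bound does not use genericity.

*Part (b), the exponent.* Write $p=\lfloor k/\ell\rfloor+1$. We may assume that $(p-1)\delta<k-\ell+1$. Then $p\le\lceil k/\delta\rceil$, so there are $p$ disjoint supports. For any $A$, their spans intersect in a flat with $c(U)\le(p-1)\delta$. This flat is $\ell$-ambiguous because $p\ell>k$. Hence $\gamma_\ell\le\bar\gamma_\ell$, with equality for generic $A$ by part (a).

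*Part (b), the upper bound on $\kappa$.* With $p$ as above, the numerator in (3) equals $p\ell-k-1$. Let $U\subsetneq U'$ be a conflict at level $\ell$. Then $\dim U=k-\gamma_\ell\ge\ell-1\ge\ell^-$, and $\dim U'\ge\ell$. Lemma 3 gives integers $q,b\ge0$ with
$$q\ell^-+b\ell>k,\qquad\delta(q+b)\le\delta+\gamma_\ell\le\delta p,\qquad\delta b\le m-\dim U'.$$
The first inequality forces $q+b\ge p$. Hence $q+b=p$ and $\gamma_\ell=\delta\lfloor k/\ell\rfloor$. The first inequality now reads $q(\ell-\ell^-)\le p\ell-k-1$, and the third gives $\dim U'-\dim U\le\delta q$. So $\kappa$ is at most the right side of (3).

*Part (b), the lower bound on $\kappa$.* Suppose that $\gamma_\ell=(p-1)\delta$ and that
$$q=\left\lfloor\frac{p\ell-k-1}{\ell-\ell^-}\right\rfloor\ge1.$$
The numerator is less than $\ell$, so $\ell^-\ge1$. Therefore
$$(p-1)\delta<\gamma_{\ell^-}\le\min\{k,\ \delta\lfloor k/\ell^-\rfloor\}.$$
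This gives $p\le\lceil k/\delta\rceil$ and $p\ell^-\le k$, and the latter implies $q<p$.

Take $p$ disjoint supports. Let $U$ be the intersection of all their spans, and let $U'$ be the intersection of the first $p-q$. By (14), $c(U)=\gamma_\ell$ and $\dim U'-\dim U=\delta q$. A support $t$ with $\omega(U',t)\ge\ell$ and $\omega(U,t)\ge\ell^-$ would have at least $(p-q)\ell+q\ell^->k$ elements. So $(U,U')$ is a conflict. ∎

### D. Proof of Theorem 4

*Achievability.* Let $Q(y)$ be the maximum value in the definition of $\hat s_e$. The main step is the bound
$$\int_{\{Q\le\epsilon\}}H(y)\,dy\lesssim\epsilon\qquad(0<\epsilon\le1).\tag{15}$$

Put $a_\ell=1/(\delta+e_\ell)$, which is non-decreasing in $\ell$. Fix $y$ with $Q(y)\le\epsilon$, and define
$$E_\ell=\{s:\|\Pi_sy\|\le\epsilon^{a_\ell}\},\qquad U_\ell=\bigcap_{s\in E_\ell}V_s,$$
where an empty intersection is $\mathbb R^m$. Then $U_1\subseteq\dots\subseteq U_k\subseteq U_{k+1}:=\mathbb R^m$. Since $Q(y)\le\epsilon$, for every $t$ there are a level $\ell$ and a support $s\in E_\ell$ with $|s\cap t|=\ell-1$. In particular, $E_1$ is non-empty and $U_1$ is a flat.

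Let $\Delta_\ell=\dim U_{\ell+1}-\dim U_\ell$. By (7), the component of $y$ in $U_{\ell+1}\cap U_\ell^\perp$ has norm at most $\epsilon^{a_\ell}/\eta$. Since $H$ is integrable on $U_1$, the points that produce a given chain contribute $O(\epsilon^\theta)$ to (15), where
$$\theta=\sum_\ell a_\ell\Delta_\ell=\sum_\ell(a_\ell-a_{\ell-1})(m-\dim U_\ell),\qquad a_0=0.$$
There are finitely many chains, so it suffices to show that $\theta\ge1$.

If $\dim U_\ell<\ell$ for some $\ell$, then
$$\theta\ge a_\ell\sum_{j\ge\ell}\Delta_j\ge\frac{\delta+k-\ell+1}{\delta+e_\ell}\ge1.$$
Otherwise, apply Lemma 3 with $\ell_i=i$ to those $U_i$ that are flats, and set $b_i=0$ for the rest. This gives $\sum_\ell b_\ell\,\ell>k$ and
$$\theta\ge\delta\sum_\ell(a_\ell-a_{\ell-1})\sum_{j\ge\ell}b_j=\sum_\ell b_\ell\frac{\delta}{\delta+e_\ell}\ge1,$$
where the last step is (4). This proves (15).

Now fix $j<k$. If $|\hat s_e(Y)\cap S|=j$, then $Q(Y)\le\|\Pi_SY\|^{\delta+e_{j+1}}$. Split this event into the shells $(i-1)\sigma\le\|\Pi_SY\|<i\sigma$. By (6) and (15), its probability is
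$$\lesssim\Pr\{\|\Pi_SY\|\ge\tfrac12\}+\sum_{1\le i\le1/\sigma}\sigma^{-\delta}e^{-(i-1)^2/4}(i\sigma)^{\delta+e_{j+1}}\lesssim\sigma^{e_{j+1}}.$$
Summing over $j<\ell$ gives $R_\ell(\hat s_e)\lesssim\sigma^{e_\ell}$.

*Converse.* Theorems 1 and 3 give $e_\ell\le\gamma_\ell\le k-\ell+1$. Suppose that $\sum\ell_i>k$ but $\theta:=\sum_{i=1}^p\delta a_{\ell_i}<1$. Each term of $\theta$ is at least $\delta/m$, so $p\delta<m$ and hence $p\le\lceil k/\delta\rceil$.

Choose disjoint supports $s_1,\dots,s_p$. By (14), the spaces $V_{s_i}^\perp$ are independent. For small $\epsilon$, put $\tau_i=\epsilon^{a_{\ell_i}}$. Then the set
$$Z=\{y:\|y\|\le1,\ \|\Pi_{s_i}y\|\le\tau_i\text{ for all }i\}$$
has volume $\gtrsim\prod_i\tau_i^\delta=\epsilon^\theta$.

Let $\rho_i(y)$ be the probability that the given estimator, on input $y$, returns fewer than $\ell_i$ elements of $s_i$. These functions do not depend on $\sigma$. Since the $s_i$ are disjoint and $\sum\ell_i>k$, we have $\sum_i\rho_i\ge1$. At the noise level $\sigma=\tau_i$, (5) gives $f_{s_i}\gtrsim\tau_i^{-\delta}$ on $Z$. The assumed rate at level $\ell_i$ therefore implies
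$$\int_Z\rho_i\lesssim\tau_i^{\,\delta+e_{\ell_i}}=\epsilon.$$
Summing over $i$ gives $\epsilon^\theta\lesssim\epsilon$, which is false as $\epsilon\to0$. ∎

### E. Proof of Theorem 5

*Part (a).* Here $2\delta\ge k+1$. If $\ell>k/2$, then $k-\ell+1\le(k+1)/2\le\delta$. If $\ell\le k/2$, then $\delta\lfloor k/\ell\rfloor>k$. Since $\lceil k/\delta\rceil\le2$, Theorem 3(b) applies, and it gives $\gamma_\ell=k-\ell+1$ and $\ell^-=\ell-1$. The equality $\gamma_\ell=\delta\lfloor k/\ell\rfloor$ can hold only when $\ell=\delta=(k+1)/2$, and then the numerator in (3) is zero. Hence $\kappa=0$.

Take all weights equal to $1$. Then $G(w)=\sum_\ell\tilde C_\ell$, where $\tilde C_\ell$ is (1) with the minimum restricted to supports satisfying $\omega(U,t)\ge\ell-1$. We show that this restriction does not change the minimum. Let $U$ be $\ell$-critical. Since $c(U)\le k<2\delta$, Lemma 2 shows that $U$ has at most two cores.

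Suppose that there is one core $J$. Then $|J|=\ell-1$, and $F_U$ consists of the supports containing $J$. Exchanging an element of $t\setminus J$ for an element of $J\setminus t$ does not decrease $|s\cap t|$ for any $s\in F_U$. The minimum is therefore attained by some $t\supseteq J$, which satisfies the restriction.

Suppose that there are two cores. By Lemma 2 and $c(U)=k-\ell+1$, each has at least $\ell$ elements. Ambiguity then forces $2\ell\ge k+1$. Combined with $k-\ell+1=c(U)\ge\delta\ge(k+1)/2$, this gives $\ell=\delta=c(U)=(k+1)/2$. So both cores are supports, and they are the only members of $F_U$. Every $t$ has fewer than $\ell$ elements of one of them. Replace $t$ by a support containing $\ell-1$ elements of that core and $\ell$ elements of the other. This satisfies the restriction and does not increase the sum in (1).

Thus $\Psi(w)\to\sum_\ell C_\ell$. The coefficient of $f_s(y)$ in the sum in (8) is now
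$$\sum_{i=1}^{|s\setminus t|}P^{i/2}=\frac{\sqrt P}{\sqrt P-1}\big(P^{|s\setminus t|/2}-1\big),$$
so $\hat s_{\rm UNI}$ attains $\Psi(w)$ for $P>1$. Subtracting the limits in Theorem 1 gives
$$\sum_\ell\sigma^{-\gamma_\ell}\big(R_\ell(\hat s_{\rm UNI})-R_\ell^*\big)\to0.$$
Every summand is non-negative, so $R_\ell(\hat s_{\rm UNI})/R_\ell^*\to1$ for each $\ell$.

Finally, $\hat s_{\rm FREE}=\hat s_e$ with $e_\ell=k-\ell+1$, so it remains to check (4). The condition $\sum\ell_i>k$ requires $p\ge2$. If $p\ge3$, it suffices to note that each term is at least $\delta/m>1/3$. If $p=2$, then $e_{\ell_1}+e_{\ell_2}\le k+1\le2\delta$, and
$$\frac{\delta}{\delta+e_{\ell_1}}+\frac{\delta}{\delta+e_{\ell_2}}\ge\frac{4\delta}{2\delta+e_{\ell_1}+e_{\ell_2}}\ge1.$$

*Part (b).* Let $\ell=k+1-\delta$ and $j=\lfloor k/2\rfloor\ge\delta$. Theorem 3(a) gives $\gamma_\ell=\delta$ and $\gamma_j\ge\min\{k-j+1,2\delta\}>\delta$. Hence $\ell^-\ge j$ and $\ell+\ell^->k$.

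For disjoint supports $s_1,s_2$, take $U=V_{s_1}\cap V_{s_2}$ and $U'=V_{s_1}$. By (14), $c(U)=\delta=\dim U'-\dim U$. No support contains both $\ell$ elements of $s_1$ and $\ell^-$ elements of $s_2$, so $(U,U')$ is a conflict. Thus $\kappa\ge\delta$, and Theorem 2 gives the lower bound. ∎

### F. Proof of Proposition 1

*Part (a).* Fix $s\ne t$ and let $U=V_s\cap V_t$. By (2), $c(U)=\min\{k-|s\cap t|,\delta\}$. In particular, distinct supports have distinct spans. It suffices to show that
$$\Pr\{\hat s_{\rm NS}(Y)=t\mid S=s\}=\Theta(\sigma^{c(U)}),$$
since we can then sum over the pairs with $|s\cap t|<\ell$.

If $\hat s_{\rm NS}(y)=t$, then $\|\Pi_sy\|\ge\|\Pi_ty\|$, so $\|\Pi_sy\|\ge\eta\operatorname{dist}(y,U)$ by (7). Integrating (6) gives the upper bound.

For the lower bound, choose $u_0\in U$ outside $V_{s'}$ for every $s'\notin F_U$. Choose $v_0\in V_t\cap U^\perp$ outside $V_{s'}$ for every $s'\in F_U\setminus\{t\}$. Each choice avoids finitely many proper subspaces. For $(u,v)$ in a small fixed neighborhood of $(u_0,v_0)$ in $U\times U^\perp$, and for small $\sigma$, we have $\hat s_{\rm NS}(u+\sigma v)=t$. These points fill a volume $\Theta(\sigma^{\delta+c(U)})$, on which $f_s\gtrsim\sigma^{-\delta}$ by (5).

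*Part (b).* The six planes $V_s$ have normals $(1,\pm1,0)$, $(1,0,\pm1)$ and $(0,1,\pm1)$. Those of $V_{\{3,4\}}$, $V_{\{1,2\}}$ and $V_{\{1,3\}}$ are $(1,-1,0)$, $(1,1,0)$ and $(1,0,1)$, respectively. The point $y_0=(1,1,5)^T$ lies in $V_{\{3,4\}}$ and in no other plane. Hence $\hat s_{\rm NS}=\{3,4\}$, uniquely, near $y_0$.

At level $1$, an estimate fails only when $S$ is its complement. The distances from $y_0$ to $V_{\{1,2\}}$ and $V_{\{1,3\}}$ are $\sqrt2$ and $3\sqrt2$. By (5), $f_{\{1,3\}}/f_{\{1,2\}}\to0$ uniformly on a small neighborhood of $y_0$. On that neighborhood, the estimate $\{2,4\}$ is therefore strictly better than $\{3,4\}$ for all large $P$. Since $y_0\in V_{\{3,4\}}$ and $h_{\{3,4\}}$ is positive, the probability of the neighborhood is bounded away from zero. The scaling factor used in [1] tends to $1$, so it does not affect either conclusion. ∎
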